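# Sharp Rates for Gradient Clipping in Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) and the cyclic incremental gradient method on nonconvex finite sums under relaxed smoothness, with every component gradient clipped. Qian et al. (2021) showed that both methods converge up to an error proportional to the stepsize. They assumed that the component gradients have comparable norms, and that their cosines with the full gradient are nonnegative and bounded below on average. We first remove the error term under the same assumptions. We then drop the norm ratio and the lower bound on the cosines. If the components are smooth, the noise is bounded and the cosines are nonnegative everywhere, clipped SGD with any fixed threshold finds an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ steps, in place of the usual $O(\varepsilon^{-4})$. It needs no mini-batching, momentum or variance reduction. For thresholds above the noise level, the leading term is independent of the number $m$ of components, whereas the cyclic method needs $m$ times as many steps. Lower bounds show that both leading terms are optimal over all constant stepsizes and thresholds.

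## 1 Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

with $m\ge2$ twice continuously differentiable, possibly nonconvex components. For a threshold $\eta>0$, the clipped gradient of $f_i$ is

$$X_i(x)=\min\Big\{1,\frac{\eta}{\|\nabla f_i(x)\|}\Big\}\nabla f_i(x).\tag{2}$$

A clipped incremental method with stepsize $\alpha$ performs the updates

$$x_{k+1}=x_k-\alpha X_{i_k}(x_k),\qquad k=0,1,\dots.\tag{3}$$

We call (3) SGD when the indices are independent and uniform, and IGC when they cycle through $1,\dots,m$. We call it random reshuffling (RR) when each cycle uses a fresh uniform permutation.

Clipping biases the update, so (3) need not converge. Qian et al. (2021) identified a setting in which the bias is harmless. The cosines between the $\nabla f_i$ and $\nabla f$ are nonnegative with average at least $c_1$, and the ratio of the smallest to the largest $\|\nabla f_i\|$ is at least $c_2$. For SGD they proved

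$$\frac1T\sum_{k<T}\mathbb E\big[\min\{\eta c_1,c_2\|\nabla f(x_k)\|\}\,\|\nabla f(x_k)\|\big]\le\frac{2\Delta}{\alpha T}+5\alpha\eta^2L_0+\frac{\alpha\eta^3L_1c_1}{c_2},\tag{4}$$

where $\Delta$ is the initial gap and $L_0,L_1$ are the relaxed smoothness constants. They also proved an analogue for IGC. At a fixed threshold, (4) gives complexity $O(\varepsilon^{-4})$. Shrinking $\eta$ in proportion to $\varepsilon$ gives $O(c_1^{-2}\varepsilon^{-2})$.

That analysis uses the angles only to control the bias. We show that they also suppress the effect of the noise. Our contributions are the following.

- **No error floor.** Under the hypotheses of Qian et al., the last two terms of (4) can be deleted once $\alpha$ is below a constant that does not depend on $\varepsilon$ or $T$. The same is true for IGC (Theorems 3.1 and 3.3(a)).

- **A faster rate for clipped SGD.** Our main result, Theorem 3.2, assumes smooth components and nonnegative cosines at every point. It replaces $c_1$ and $c_2$ by a growth condition that allows persistent noise of size $\sigma$. The error floor is then of order $\alpha^2\sigma^2$ instead of $\alpha\sigma^2$, and the complexity is $O(\varepsilon^{-3})$. If $c_1$ and $c_2$ are available, the dependence on $c_1$ improves from $c_1^{-2}$ to $c_1^{-1}$ for fixed $m$ and $c_2$.

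- **A faster rate for clipped IGC.** In the same setting, IGC needs $O(m\varepsilon^{-3})$ steps under persistent noise. Given $c_1$ and $c_2$, it needs $O(m(c_1c_2)^{-1}\varepsilon^{-2})$ steps (Theorem 3.3(b)).

- **Matching lower bounds.** Explicit problems in $\mathbb R^3$ show that these exponents of $\varepsilon$ and $c_1$, and the factor $m$ for IGC, cannot be improved by any choice of $\alpha$ and $\eta$. They also show that the faster SGD rate fails without smoothness of the components (Theorem 3.4).

Section 2 discusses earlier work. Section 3.1 develops the geometric tools, Sections 3.2 and 3.3 apply them to SGD and IGC, and Section 3.4 gives the lower bounds. Section 4 concludes. The longer proofs are in the appendix.

## 2 Related Work

Zhang et al. (2020) introduced relaxed smoothness to explain the benefit of clipping. Chen et al. (2020) controlled the clipping bias through symmetry of the noise, and Qian et al. (2021) controlled it through angles. Some such structure is needed: under bounded variance alone, clipped SGD can stall at gradient norm of order $\min\{\sigma,\sigma^2/\eta\}$ (Koloskova et al., 2023). For bounded noise and a threshold above the noise level, Mukherjee and Liu (2026) prove almost sure convergence, with best-iterate rates approaching $T^{-1/4}$.

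The closest recent result is due to Lobanov and Koloskova (2026). They assume $\mathbb E\|\nabla f_i\|^2\le\rho\|\nabla f\|^2+\sigma^2$ and clip an average of at least $72(\rho-1)$ gradients. Their bounds give $O(\rho\varepsilon^{-2})$ gradient evaluations when $\sigma=0$ and $O(\varepsilon^{-4})$ when $\sigma>0$. We clip one gradient at a time. For fixed $m$, our bounds scale as $\sqrt\rho\,\varepsilon^{-2}$ and $\varepsilon^{-3}$, respectively. This gain relies on the sign condition and on component smoothness, which they do not assume. That strong growth removes the error floor of unclipped methods is classical (Solodov, 1998; Schmidt and Le Roux, 2013). Other alignment conditions for unclipped SGD appear in Bollapragada et al. (2018) and Sankararaman et al. (2020).

For general smooth stochastic problems, the $\varepsilon^{-4}$ complexity of SGD is tight (Drori and Shamir, 2020; Arjevani et al., 2023). Variance reduction achieves $\varepsilon^{-3}$ (Fang et al., 2018). SGD achieves $\tilde O(\varepsilon^{-3.5})$ with a Lipschitz Hessian and further conditions on the noise (Fang et al., 2019). Without clipping, the cyclic and reshuffled methods have leading terms $m\varepsilon^{-3}$ and $\sqrt m\,\varepsilon^{-3}$ (Mishchenko et al., 2020; Koloskova et al., 2024). Demidovich et al. (2024) and He et al. (2025) treat shuffling under generalized smoothness. Our results for these two orders show that the unclipped exponents survive clipping of each component at an arbitrary threshold.

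Our proofs borrow three ideas. Comparing iterates with a flow is the ODE method (Ljung, 1977). Lemma 3.2 is modelled on the inequality $\|\nabla h\|^2\le2Lh$ for nonnegative $L$-smooth functions (Glaeser, 1963). One step of Lemma 3.3 uses the leave-one-out second-moment argument from algorithmic stability (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018).

## 3 Theoretical Analysis

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. We list the assumptions of Qian et al. under their original labels, with common constants $L_0>0$ and $L_1\ge0$.

- **(A1)** $\Delta=f(x_0)-\inf f$ is finite.
- **(A2)** $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ on $\mathbb R^n$.
- **(A3)** The cosines of the angles $\theta_i$ between $\nabla f_i(x)$ and $\nabla f(x)$ are nonnegative, with average at least $c_1>0$.
- **(A4)** $\min_i\|\nabla f_i(x)\|\ge c_2\max_i\|\nabla f_i(x)\|$, where $c_2>0$.
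- **(A5)** $\|\nabla^2f_i\|\le L_0+L_1\|\nabla f_i\|$ on $\mathbb R^n$ for every $i$.

Write $G(x)=\|\nabla f(x)\|$ and $M(x)=\max_i\|\nabla f_i(x)\|$. We replace the pointwise conditions (A3) and (A4) by two weaker ones.

- **(C1)** $\langle\nabla f_i(x),\nabla f(x)\rangle\ge0$ for every $i$.
- **(C2)** $M(x)\le\max\{\sigma,KG(x)\}$, where $\sigma\ge0$ and $K\ge1$.

For example, bounded noise $\|\nabla f_i-\nabla f\|\le\sigma/2$ gives (C2) with $K=2$. We say that a condition holds *at the iterates* if it holds almost surely at the points that appear in the sum being bounded.

We use the notation

$$L=L_0+\eta L_1,\qquad \theta=\min\{1,\eta/\sigma\},\qquad \gamma(x)=\min\{1,\eta/M(x)\},$$

with $\eta/0=\infty$, and

$$\bar X=\frac1m\sum_iX_i,\qquad H=\langle\bar X,\nabla f\rangle,\qquad\Phi=\gamma G^2 .$$

### 3.1 How acute angles allow longer steps

**Lemma 3.1.** *If (A3) and (A4) hold at $x$, then (C1) and (C2) hold at $x$ with $\sigma=0$ and $K=1/(c_1c_2)$. Condition (C1) implies $H\ge\Phi$. Condition (C2) implies*

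$$\gamma M^2\le K^2\Phi+\theta\sigma^2,\qquad \Phi\ge\min\{\theta G^2,\ \eta G/K\}.\tag{5}$$

*Proof.* Projecting $\nabla f=\frac1m\sum_i\nabla f_i$ onto its own direction gives $G=\frac1m\sum_i\|\nabla f_i\|\cos\theta_i\ge c_1c_2M$.

Every clipping factor in (2) is at least $\gamma$. Hence (C1) gives $H\ge\frac\gamma m\sum_i\langle\nabla f_i,\nabla f\rangle=\Phi$.

If $M\le KG$, then $\gamma M^2\le K^2\Phi$. If $M\le\sigma$, then $\gamma M^2=\min\{\eta,M\}M\le\theta\sigma^2$. Finally, (C2) gives $\gamma\ge\min\{\theta,\eta/(KG)\}$. ∎

So $\Phi$ measures stationarity. The next example illustrates why the standard one-step analysis loses accuracy under (C1).

**Example 1.** Let $f$ depend only on $r=\|x\|$, and let each $\nabla f_i-\nabla f$ have length $\sigma$ and be tangent to the level sphere. An unclipped step sends $r$ to $\sqrt{(r-\alpha G)^2+\alpha^2\sigma^2}$, so progress stops when $G\approx\alpha\sigma^2/(2r)$. Smoothness of $f$ allows $r\approx G/L_0$, which gives the familiar floor $G^2\approx\alpha L_0\sigma^2$. However, a tangent field of length $\sigma$ changes at rate at least $\sigma/r$. Smooth components therefore force $r\gtrsim\sigma/L_0$, and the floor drops to $G^2\approx(\alpha L_0\sigma)^2$.

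For the general case we compare a block of steps with a flow along which $f$ cannot increase. Fix a base point $x$ and a time $\tau>0$ with $L\tau\le1/32$. Quantities written without an argument are evaluated at $x$, and we set $\ell=2(L_0+L_1G)$. The next three lemmas assume (A2) and (A5).

The first says that along such a flow the gradient cannot change much unless $f$ decreases. Its bound does not involve the distance travelled.

**Lemma 3.2.** *Let $Y$ be a convex combination of the $X_i$ such that $\langle Y(z),\nabla f(z)\rangle\ge0$ for all $z$. Let $y'=-Y(y)$ with $y(0)=x$, and put $q(s)=f(x)-f(y(s))$. Then, for $0\le s\le\tau$,*

$$\|\nabla f(y(s))-\nabla f(x)\|\le\max\big\{16L\tau G,\ \sqrt{8\ell q(s)}\big\}.\tag{6}$$

*If moreover $\langle Y(z),\nabla f(z)\rangle\ge\Phi(z)/2$ for all $z$, then $q(\tau)\ge\tau\Phi/16$.*

Now run $N\ge2$ steps of (3) from $x_0=x$, with $\tau=\alpha N$. We take $Y$ to be the *empirical* field of the block, and we measure the distance to its flow:

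$$Y=\frac1N\sum_{t<N}X_{i_t},\qquad d=\|x_N-y(\tau)\|.\tag{7}$$

This flow absorbs the sampling fluctuation. Under (C1) it still cannot increase $f$.

**Lemma 3.3.**

*(a) For any indices, $d\le4\tau\gamma\,\alpha NLM$.*

*(b) If the order of the indices is uniformly random given their multiset, then $\|d\|_2\le13\tau\gamma\,\alpha\sqrt N LM$.*

*(c) Let the indices be independent and uniform, with $N=\lceil100m\log(2m)\rceil$. Suppose that (C1) holds on $\mathbb R^n$, $M\le\eta/2$ and $L\tau\le1/128$. Then*

$$\|d\|_2\le C\tau\big(\sqrt{L\tau}\,G+\alpha LM\big).$$

**Lemma 3.4.** *Suppose that the field in (7) always satisfies the first hypothesis of Lemma 3.2, and satisfies the second with probability at least $1/2$. If $\|d\|_2\le\tau\gamma\delta$, then*

$$\mathbb Ef(x_N)\le f(x)-\frac{\tau\Phi}{128}+73\,\tau\gamma\delta^2.\tag{8}$$

### 3.2 Convergence of clipped SGD

We begin with a result that needs neither (A5) nor any angle condition away from the iterates.

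**Theorem 3.1.** *Assume (A1) and (A2), and assume (C1) and (C2) at the iterates. If $\alpha(K^2L_0+K\eta L_1)\le1/2$, then SGD satisfies*

$$\frac1T\sum_{k<T}\mathbb EH(x_k)\le\frac{2\Delta}{\alpha T}+2\alpha L\theta\sigma^2.\tag{9}$$

Under (A3) and (A4), Lemma 3.1 gives $\sigma=0$, and inequality (33) of Qian et al. states that $H\ge\min\{\eta c_1,c_2G\}G$. Thus (9) gives (4) without its last two terms. It also gives $\sum_k\mathbb E\Phi(x_k)<\infty$, so $\nabla f(x_k)\to0$ almost surely with a constant stepsize.

Our main theorem makes the admissible stepsize proportional to $1/K$ and the error floor quadratic in $\alpha$.

**Theorem 3.2.** *Assume (A1), (A2) and (A5). Assume (C1) on $\mathbb R^n$ and (C2) at the iterates. Let $N=\lceil100m\log(2m)\rceil$ and $T=JN$. If*

$$\alpha L\,(N+K\sqrt N)\le c,\tag{10}$$

*then SGD satisfies*

$$\frac1J\sum_{j<J}\mathbb E\Phi(x_{jN})\le\frac{256\Delta}{\alpha T}+C\nu\theta(\alpha L\sigma)^2,\qquad \nu=\begin{cases}1,&\eta\ge2\sigma,\\ N,&\eta<2\sigma.\end{cases}\tag{11}$$

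The blocks appear only in the analysis, and the algorithm is exactly (3). With the fixed threshold $\eta=2\sigma$, Corollary 3.1 below gives the complexity

$$O\Big(\frac{L\sigma\Delta}{\varepsilon^3}+\big(m\log m+K\sqrt{m\log m}\big)\frac{L\Delta}{\varepsilon^2}\Big).\tag{12}$$

Under (A3) and (A4), any threshold is allowed and the first term is absent. The second term then improves on the best tuning of (4) when $c_1\ll c_2/\sqrt N$.

With one more derivative of $f$, the dependence on $m$ disappears for every threshold.

**Proposition 3.1.** *Make the assumptions of Theorem 3.2 on the problem, and let $\nabla^2f$ be $L_2$-Lipschitz. Put $\tilde L=\sqrt{L^2+\eta L_2}$. If $\alpha K\tilde L\le1/4$, then SGD satisfies*

$$\frac1T\sum_{k<T}\mathbb E\Phi(x_k)\le\frac{8\Delta}{\alpha T}+10\,\theta(\alpha\tilde L\sigma)^2 .$$

### 3.3 Convergence of clipped IGC

Here a block is one cycle. The empirical field is then $\bar X$, which may differ greatly from $\nabla f$ when clipping is active.

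**Theorem 3.3.** *Assume (A1), (A2) and (A5), and assume (C2) at the iterates. Let $T=Jm$.*

*(a) If (C1) holds at the iterates and $\alpha mK^2L\le1/32$, then IGC satisfies*

$$\frac1J\sum_{j<J}H(x_{jm})\le\frac{2\Delta}{\alpha T}+12\,\alpha mL\theta\sigma^2 .$$

*(b) If (C1) holds on $\mathbb R^n$ and $\alpha mKL\le c$, then IGC satisfies*

$$\frac1J\sum_{j<J}\Phi(x_{jm})\le\frac{256\Delta}{\alpha T}+Cm^2\theta(\alpha L\sigma)^2 .$$

*(c) If (C1) holds on $\mathbb R^n$ and $\alpha L(m+K\sqrt m)\le c$, then RR satisfies the bound in (b) in expectation, with $m$ in place of $m^2$.*

Part (a) removes the error floor from Theorem 3.2 of Qian et al. under their hypotheses. For $L_1=0$, the best tuning of their bound gives complexity of order $m\big(c_1^{-2}+(c_1c_2)^{-1}\big)L_0\Delta/\varepsilon^2$. Part (b) eliminates the term $c_1^{-2}$.

Parts (b) and (c) use (C1) only through the inequality $H\ge\Phi$ on $\mathbb R^n$. They therefore allow negative cosines whenever that inequality holds.

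### 3.4 Complexity and lower bounds

**Corollary 3.1.** *Let $0<\varepsilon\le\min\{\eta/K,\sqrt{L\Delta}\}$ and $\kappa=K+\sigma/\varepsilon$. For each row of the table there is a constant stepsize with the following property. After $T=O\big(A\,L\Delta/(\theta\varepsilon^2)\big)$ steps, a point $\hat x$ drawn uniformly from the iterates in the corresponding average satisfies $\mathbb E\|\nabla f(\hat x)\|\le2\varepsilon$.*

| Method | Result | $A$ |
|---|---|---|
| SGD | Theorem 3.1 | $\kappa^2$ |
| SGD | Theorem 3.2 | $\sqrt\nu\,\sigma/\varepsilon+K\sqrt N+N$ |
| SGD | Proposition 3.1 | $\kappa\tilde L/L$ |
| IGC | Theorem 3.3(b) | $m\kappa$ |
| RR | Theorem 3.3(c) | $\sqrt m\,\kappa+m$ |

*Proof.* By (5), $G\le\varepsilon+\Phi/(\theta\varepsilon)$. It therefore suffices to make the average of $\mathbb E\Phi$ at most $\theta\varepsilon^2$. The stepsize $\alpha=c/(AL)$ is admissible and makes the second term of each bound at most $\theta\varepsilon^2/2$. The stated $T$ does the same for the first term. Since $A$ is at least the block length, rounding $T$ up to whole blocks costs only a constant factor. ∎

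**Theorem 3.4.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $L_0,\Delta,\alpha,\eta>0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le c\sqrt{L_0\Delta}$. Consider one of three cases:*

1. *$A=\kappa^2$, $m$ is even, and the indices are arbitrary.*
2. *$A=\kappa$, $m$ is even, and the indices are arbitrary.*
3. *$A=m\kappa$, and the indices are cyclic.*

*Then there is a problem on $\mathbb R^3$ with initial gap at most $\Delta$ for which*

$$\|\nabla f(x_k)\|=\varepsilon\qquad\text{for all }k\le cAL_0\Delta/\varepsilon^2 .$$

*The problem satisfies (A2) with $L_1=0$, and it satisfies (C1) and $M\le\kappa\varepsilon$ on $\mathbb R^3$. In cases 2 and 3 it also satisfies (A5). At the iterates above, (A3) and (A4) hold with $c_1=1/\kappa$ and $c_2=1/2$.*

Case 1 shows that Theorem 3.1 is tight and that (A5) cannot be dropped from Theorem 3.2. Case 3 shows that Theorem 3.3(b) is tight.

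Taking $\kappa=\sigma/\varepsilon$ determines the worst-case complexities on the problem class of Theorem 3.2, for $L_1=0$, even $m$ and small $\varepsilon$. With the best constant stepsize and threshold, they are

$$\Theta\Big(\frac{L_0\sigma\Delta}{\varepsilon^3}\Big)\ \text{ for SGD},\qquad\Theta\Big(\frac{mL_0\sigma\Delta}{\varepsilon^3}\Big)\ \text{ for IGC}.$$

Taking $\kappa=1/c_1$ shows that the linear dependence on $1/c_1$ is optimal for both methods.

## 4 Concluding Remarks

Nonnegative cosines keep the clipped update a descent direction. For smooth components they also prevent any mixture of the clipped fields from increasing the objective, so sampling noise does harm only through discretization error. This improves the complexity of clipped SGD from $\varepsilon^{-4}$ to $\varepsilon^{-3}$, and the improvement is sharp.

The results have limits. The faster rates need the sign condition away from the iterates, which Theorems 3.1 and 3.3(a) do not. The lower bounds concern iteration (3) with constant parameters and $L_1=0$, and they do not apply to full-gradient or variance-reduced methods. For SGD without a Lipschitz Hessian, we do not know whether the remaining factors of $N$ are necessary. The optimal dependence on $\theta$ is also open.

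## References

Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

R. Bollapragada, R. Byrd, and J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, 28(4), 2018.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

X. Chen, Z.S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. *NeurIPS*, 2020.

Y. Demidovich, P. Ostroukhov, G. Malinovsky, S. Horváth, M. Takáč, P. Richtárik, and E. Gorbunov. Methods with local steps and random reshuffling for generally smooth non-convex federated optimization. *arXiv:2412.02781*, 2024.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

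C. Fang, C.J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2), 1963.

Q. He, P. Yu, Z. Chen, and H. Huang. Revisiting convergence: Shuffling complexity beyond Lipschitz smoothness. *arXiv:2507.08913*, 2025.

A. Koloskova, H. Hendrikx, and S.U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

A. Koloskova, N. Doikov, S.U. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. *ICML*, 2024.

L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 22(4), 1977.

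A. Lobanov and A. Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. *arXiv:2605.14800*, 2026.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

A. Mukherjee and J. Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. *arXiv:2609.12119*, 2026.

J. Qian, Y. Wu, B. Zhuang, S. Wang, and J. Xiao. Understanding gradient clipping in incremental gradient methods. *AISTATS*, PMLR 130:1504–1512, 2021.

K.A. Sankararaman, S. De, Z. Xu, W.R. Huang, and T. Goldstein. The impact of neural network overparameterization on gradient confusion and stochastic gradient descent. *ICML*, 2020.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. *arXiv:1308.6370*, 2013.

M.V. Solodov. Incremental gradient algorithms with stepsizes bounded away from zero. *Computational Optimization and Applications*, 11, 1998.

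J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*, 2020.

## Appendix: Proofs

### A Local estimates

Let $B=\gamma M=\min\{\eta,M\}$, and let $U$ be the closed ball of radius $2\tau B$ about $x$. Since $L\tau\le1/32$, this radius is at most $1/(16L_1)$.

**Lemma A.1.**

*(a) Under (A2), $\|\nabla^2f\|\le\ell$ within distance $1/(2L_1)$ of $x$. Moreover, $\gamma\ell\le2L$.*

*(b) Under (A5), every $X_i$ is $L$-Lipschitz on $\mathbb R^n$.*

*(c) Under (A5), every $z\in U$ satisfies $\|X_i(z)\|\le2B$, $M(z)\le2M$ and $\gamma(z)\ge\gamma/2$. Starting from $x$, the first $\tau/\alpha$ steps of (3) stay in $U$. So does the flow of $-Y$ up to time $\tau$, for any convex combination $Y$ of the $X_i$.*

*Proof.* (a) We use the Grönwall argument of Zhang et al. (2020). Along a unit-speed segment from $x$, the function $u=L_0+L_1\|\nabla f\|$ satisfies $u(t)\le u(0)+L_1\int_0^tu$. Hence $u(t)\le e^{1/2}u(0)\le\ell$ for $t\le1/(2L_1)$. The second claim follows from $\gamma G\le\gamma M\le\eta$.

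(b) Clipping is the projection onto a ball. Its pointwise Lipschitz constant at a vector $g$ is at most $\min\{1,\eta/\|g\|\}$. So $X_i$ is locally Lipschitz, with pointwise constant at most
$$\min\{1,\eta/\|\nabla f_i\|\}\,(L_0+L_1\|\nabla f_i\|)\le L.$$
Integrating along segments gives the claim.

(c) By (b), $\|X_i\|\le B+2L\tau B\le17B/16$ on $U$. Therefore no trajectory of duration $\tau$ can leave $U$. Applying (a) to each $f_i$ gives
$$M(z)\le M+2(L_0+L_1M)\cdot2\tau\gamma M\le(1+4L\tau)M\le2M.$$
This implies $\gamma(z)\ge\gamma/2$. ∎

We also need an estimate on index counts. Take $N=\lceil100m\log(2m)\rceil$ independent uniform indices. Let $\mathcal E$ be the event that every index occurs between $N/(2m)$ and $2N/m$ times. The Chernoff bounds and $N\le(2m)^5$ give

$$\mathbb P(\mathcal E^c)\le2m\,e^{-N/(8m)}\le(2m)^{-11}\le N^{-2}.\tag{13}$$

### B Proof of Lemma 3.2

Fix $s\le\tau$. Write $y=y(s)$, $q=q(s)$ and $a=\|\nabla f(y)-\nabla f(x)\|$, and set
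$$v=\frac{\nabla f(y)-\nabla f(x)}{4\ell}.$$
Then $\|v\|\le\|y-x\|/4$. Since $Y$ is $L$-Lipschitz, the flow started at $x+v$ reaches, at time $s$, a point $y+v+e$ with
$$\|e\|\le(\exp(L\tau)-1)\|v\|\le2L\tau\|v\|\le\|v\|/16.$$
The points $x$, $y$, $x+v$ and $y+v+e$ all lie in the ball of Lemma A.1(a).

The perturbed flow does not increase $f$. Expanding $f$ about $x$ and about $y$ therefore gives
$$0\le f(x+v)-f(y+v+e)\le q-\frac{a^2}{4\ell}+(G+a)\|e\|+\frac\ell2\Big(1+\frac{17^2}{16^2}\Big)\|v\|^2 .$$
Here $(G+a)\|e\|\le L\tau Ga/(2\ell)+a^2/(64\ell)$, and the last term is at most $0.067a^2/\ell$. Hence
$$\ell q\ge\frac{a^2}6-\frac{L\tau Ga}2 .$$
If $a>16L\tau G$, the right side is at least $a^2/6-a^2/32\ge a^2/8$. This proves (6).

For the second claim, suppose first that $q(\tau)\ge G^2/(32\ell)$. Then $q(\tau)\ge\gamma G^2/(64L)\ge\tau\Phi/2$.

Otherwise, since $q$ is nondecreasing, (6) gives $G(y(s))\ge G/2$ for all $s\le\tau$. Together with Lemma A.1(c), this yields
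$$q'(s)\ge\frac12\cdot\frac\gamma2\cdot\frac{G^2}4=\frac\Phi{16}.$$
Integrating over $[0,\tau]$ completes the proof. ∎

### C Proof of Lemma 3.3

**Part (a).** Since $\alpha\sum_tX_{i_t}(x)=\tau Y(x)$,
$$x_N-y(\tau)=-\alpha\sum_{t<N}\big[X_{i_t}(x_t)-X_{i_t}(x)\big]+\int_0^\tau\big[Y(y(s))-Y(x)\big]\,ds .$$
Each bracket has norm at most $2L\tau B$. So $d\le4L\tau^2B$, which is the claim.

**Part (b).** Condition on the multiset of indices. Then $Y$ and the points $y_t=y(\alpha t)$ are deterministic.

Suppose that deterministic vectors $b_s(j)$, $1\le j\le N$, have norm at most $b$ and satisfy $\sum_jb_s(j)=0$. For a uniform permutation $\pi$ and $s\ne r$,
$$\mathbb E\langle b_s(\pi_s),b_r(\pi_r)\rangle=-\frac1{N(N-1)}\sum_j\langle b_s(j),b_r(j)\rangle .$$
Consequently, for every $t\le N$,
$$\Big\|\sum_{s<t}b_s(\pi_s)\Big\|_2\le\sqrt{2N}\,b.\tag{14}$$

We have $y_{t+1}=y_t-\alpha Y(y_t)+r_t$ with $\|r_t\|\le\alpha^2LB$. Put $e_t=x_t-y_t$ and $a_s(i)=X_i(y_s)-Y(y_s)$. Then
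$$e_t=-\alpha\sum_{s<t}\big[X_{i_s}(x_s)-X_{i_s}(y_s)\big]-\alpha\sum_{s<t}a_s(i_s)-\sum_{s<t}r_s.\tag{15}$$
Each $a_s$ sums to zero over the multiset and has norm at most $4B$. So $E=\max_t\|e_t\|_2$ satisfies
$$E\le L\tau E+4\sqrt{2N}\,\alpha B+\alpha\tau LB,$$
which gives $E\le6\alpha\sqrt NB$.

At $t=N$ we have $\sum_{s<N}a_0(i_s)=0$. We may therefore replace $a_s$ in (15) by $a_s-a_0$, whose norm is at most $4L\tau B$. Using (14) again,
$$\|e_N\|_2\le(6+4\sqrt2+1)\,\tau L\alpha\sqrt NB\le13\,\tau\gamma\,\alpha\sqrt NLM .$$

**Part (c).** Lemma A.1(c) gives $M(z)\le\eta$ on $U$, so nothing is clipped there. Thus $\gamma=1$, $B=M$ and $\ell\le2L$, and $\nabla f=\bar X$ is $L$-Lipschitz on $U$. Put
$$g=\nabla f(x),\qquad v_i=X_i-\bar X,\qquad u_i(z)=v_i(z)-v_i(x).$$
The fields $v_i$ and $u_i$ are $2L$-Lipschitz and average to zero over $i$. Also $\|v_i\|\le4M$ on $U$. Let
$$\delta=\sqrt{L\tau}\,G+\alpha LM,\qquad R=\tau G+\alpha\sqrt NM,$$
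and note that $\alpha L\sqrt NR\le\tau\delta$.

For $1\le t\le N$, let $Y^t=\frac1t\sum_{r<t}X_{i_r}$. Let $y^t(s)$, $0\le s\le\alpha t$, be the flow of $-Y^t$ from $x$. Set $d_t=\|x_t-y^t(\alpha t)\|$ and $d_0=0$.

*Step 1: displacements.* The sum $\sum_{r<t}v_{i_r}(x_r)$ is a martingale, so
$$\|x_t-x\|_2\le\tau G+L\tau\max_r\|x_r-x\|_2+4\alpha\sqrt NM .$$
Grönwall's inequality gives $\|y^t(s)-x\|\le2\alpha t\|Y^t(x)\|$, where $tY^t(x)=tg+\sum_{r<t}v_{i_r}(x)$. It follows that
$$\|x_t-x\|_2\le CR,\qquad\|y^t(s)-x\|_2\le CR.\tag{16}$$

*Step 2: the gradient along the flows.* Let $a_t=\max_{s\le\alpha t}\|\nabla f(y^t(s))-g\|$. On $\mathcal E$, condition (C1) gives
$$0\le\langle Y^t(z),\nabla f(z)\rangle\le\frac{2N}t\,G(z)^2\qquad(z\in U).$$
So $f$ decreases by at most $2\tau(G+a_t)^2$ along $y^t$. By (6),
$$a_t\le16L\tau G+\sqrt{32L\tau}\,(G+a_t).$$
Since $\sqrt{32L\tau}\le1/2$, we get $a_t\le C\sqrt{L\tau}\,G$ on $\mathcal E$. In all cases, $a_t\le2L\tau M=2N\alpha LM$. Combining these with (13) gives
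$$\|a_t\|_2\le C\delta,\qquad\|\nabla f(x_t)-g\|_2\le C\delta+L\|d_t\|_2.\tag{17}$$

*Step 3: a leave-one-out bound.* Fix $t$ and $s$. Let $z=y^t(s)$ and $W=\sum_{r<t}u_{i_r}(z)$. Changing one index changes $Y^t$ by at most $4M/t$ on $U$. By Grönwall's inequality, it moves $z$ by at most $\beta=5\alpha M$.

Let $z^r$ be the point obtained when $i_r$ is replaced by $1$. Let $z^{rp}$ be the point obtained when both $i_r$ and $i_p$ are replaced by $1$. Put $\xi_r=u_{i_r}(z^r)$. Then
$$\Big\|W-\sum_r\xi_r\Big\|\le2tL\beta,\qquad\|\xi_r\|_2\le2L(CR+\beta).$$

Let $r\ne p$. The vector $u_{i_r}(z^{rp})$ does not depend on $i_p$, while $\xi_p$ and $u_{i_p}(z^{rp})$ have mean zero over $i_p$. The same holds with $r$ and $p$ exchanged. Therefore
$$\mathbb E\langle\xi_r,\xi_p\rangle=\mathbb E\big\langle\xi_r-u_{i_r}(z^{rp}),\ \xi_p-u_{i_p}(z^{rp})\big\rangle\le(2L\beta)^2 .$$
Summing over $r$ and $p$ yields
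$$\|W\|_2\le2L\sqrt t\,(CR+\beta)+4tL\beta\le CL\sqrt NR.\tag{18}$$

*Step 4: conclusion.* On $U$ we have $X_i=\nabla f+v_i(x)+u_i$. The terms $v_i(x)$ cancel between the iterates and the flow, which leaves
$$\begin{aligned}x_t-y^t(\alpha t)={}&-\alpha\sum_{r<t}\big[\nabla f(x_r)-g\big]+\int_0^{\alpha t}\big[\nabla f(y^t(s))-g\big]\,ds\\&-\alpha\sum_{r<t}u_{i_r}(x_r)+\frac1t\int_0^{\alpha t}\sum_{r<t}u_{i_r}(y^t(s))\,ds .\end{aligned}$$
We bound the four terms in $\|\cdot\|_2$.

- By (17), the first two together are at most $C\tau\delta+L\tau\max_r\|d_r\|_2$.
- The third is a martingale. By (16), it is at most $C\alpha L\sqrt NR\le C\tau\delta$.
- By (18), the fourth is also at most $C\alpha L\sqrt NR\le C\tau\delta$.

Taking the maximum over $t$ and using $L\tau\le1/128$ gives $\|d_N\|_2\le C\tau\delta$. ∎

### D Proof of Lemma 3.4

Write $q=q(\tau)$. By (6), $G(y(\tau))\le\frac32G+\sqrt{8\ell q}$. We expand $f$ about $y(\tau)$ and use $\sqrt{8\ell q}\,d\le q/2+4\ell d^2$. This gives
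$$f(x_N)\le f(x)-\frac q2+\frac32Gd+\frac92\ell d^2 .$$
We have $q\ge0$ always, and $q\ge\tau\Phi/16$ with probability at least $1/2$. Hence $\mathbb Eq\ge\tau\Phi/32$. Moreover,
$$\frac32G\,\mathbb Ed\le\tau\gamma\Big(\frac{G^2}{128}+72\delta^2\Big),\qquad\frac92\ell\,\mathbb Ed^2\le9L\tau\cdot\tau\gamma\delta^2\le\tau\gamma\delta^2 .$$
Adding these estimates proves (8). ∎

### E Proofs of the upper bounds

In each proof we condition on the start $x$ of a step or block and bound the expected change of $f$. The stated result then follows by summing and using (A1).

**Proof of Theorem 3.1.** A step has length at most $\alpha B\le1/(2L_1)$. By Lemma A.1(a), the next iterate $x^+$ satisfies
$$\mathbb Ef(x^+)\le f(x)-\alpha H+\alpha^2(L_0+L_1G)B^2 .$$
If $M\le KG$, then $B^2\le K^2\Phi$ and $GB^2\le\eta K\Phi$. The last term is then at most $\alpha\Phi/2\le\alpha H/2$.

If $M\le\sigma$, then $B^2\le\theta\sigma^2$ and $GB^2\le\eta\theta\sigma^2$. The last term is then at most $\alpha^2L\theta\sigma^2$.

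In both cases, $\mathbb Ef(x^+)\le f(x)-\alpha H/2+\alpha^2L\theta\sigma^2$. ∎

**Proof of Theorem 3.2.** By (C1), the empirical field always satisfies $\langle Y,\nabla f\rangle\ge0$. On $\mathcal E$ all its weights are at least $1/(2m)$, so $\langle Y(z),\nabla f(z)\rangle\ge H(z)/2\ge\Phi(z)/2$ for every $z$. By (10) and (13), Lemma 3.4 applies.

Independent uniform indices are in uniformly random order given their multiset. By Lemma 3.3(b), we may take $\delta=13\alpha\sqrt NLM$. Condition (C2) leaves three cases.

1. If $M\le KG$, then (10) gives $\delta\le13cG$.
2. If $M\le\sigma$ and $\eta<2\sigma$, then $\gamma\delta^2\le169N\theta(\alpha L\sigma)^2$.
3. If $M\le\sigma$ and $\eta\ge2\sigma$, then $\gamma=\theta=1$. We use Lemma 3.3(c) instead, which allows $\delta^2\le C\big(L\tau G^2+(\alpha L\sigma)^2\big)$. Here $L\tau\le c$ by (10).

If the constant in (10) is small enough, then (8) gives, in every case,
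$$\mathbb Ef(x_N)\le f(x)-\frac{\tau\Phi}{256}+C\tau\nu\theta(\alpha L\sigma)^2 .\qquad∎$$

**Proof of Proposition 3.1.** Let $X=X_i(x)$ and $x^+=x-\alpha X$. The error bound for the trapezoidal rule gives
$$f(x^+)-f(x)\le-\frac\alpha2\big\langle X,\nabla f(x)+\nabla f(x^+)\big\rangle+\frac{L_2\alpha^3B^3}{12}.$$
Condition (C1) at $x^+$ and Lemma A.1 give
$$\langle X,\nabla f(x^+)\rangle\ge-\|X-X_i(x^+)\|\,G(x^+)\ge-\alpha LB\,(G+2\alpha LM).$$
We average over $i$ and use $H\ge\Phi$, $B^3\le\eta\gamma M^2$ and $2\alpha LMG\le G^2+(\alpha LM)^2$. This yields
$$\mathbb Ef(x^+)\le f(x)-\frac{\alpha\Phi}4+\frac54\alpha^3\tilde L^2\gamma M^2 .$$
By (5) and $\alpha K\tilde L\le1/4$, the right side is at most $f(x)-\alpha\Phi/8+\frac54\alpha^3\tilde L^2\theta\sigma^2$. ∎

**Proof of Theorem 3.3.** Let $\tau=\alpha m$.

(a) Lemma A.1 gives $\|x_m-x\|\le2\tau B$ and $\|x_m-x+\tau\bar X(x)\|\le2L\tau^2B$. Hence
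$$f(x_m)\le f(x)-\tau H+2L\tau^2BG+2\ell\tau^2B^2\le f(x)-\tau H+6L\tau^2\gamma M^2 .$$
By Lemma 3.1 and $L\tau K^2\le1/32$, the right side is at most $f(x)-\tau H/2+6L\tau^2\theta\sigma^2$.

(b) and (c) Take $N=m$. Then $Y=\bar X$, and $\langle Y,\nabla f\rangle=H\ge\Phi$ on $\mathbb R^n$. By Lemma 3.3, inequality (8) holds with $\delta=4\alpha mLM$ for IGC and with $\delta=13\alpha\sqrt mLM$ for RR. Now bound $\gamma M^2$ by (5). The stepsize condition makes the term containing $K^2\Phi$ at most $\tau\Phi/256$. The term containing $\theta\sigma^2$ gives the stated floor. ∎

### F Proof of Theorem 3.4

We choose large absolute constants $C_1$ and $C_2$, then a large $C_3$, and finally a small $c$. Set
$$b=\frac{C_1\varepsilon}{L_0},\qquad s=\frac{\kappa\varepsilon}{C_2},\qquad\beta=\alpha\min\{1,\eta/s\},\qquad\kappa_0=10C_2 .$$
Then $s\ge10\varepsilon$ and $\varepsilon b\le\Delta/2$. Whenever the selected gradient has norm $s$, the update (3) subtracts $\beta$ times that gradient.

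Fix a $C^2$ function $F$ with $F=0$ on $(-\infty,0]$, $F'=\varepsilon$ on $[b,\infty)$ and $0\le F''\le2\varepsilon/b$. Let $p_i=(\cos(2\pi i/m),\sin(2\pi i/m))$, so that $\sum_{i=1}^mp_i=0$.

**Short steps: $\beta\le C_3/(AL_0)$.** For $(w,z)\in\mathbb R\times\mathbb R^2$, let
$$f_i(w,z)=F(w)+\sqrt{s^2-\varepsilon^2}\,\langle p_i,z\rangle,\qquad x_0=(\Delta/\varepsilon,0).$$
Then $f=F(w)$ and the initial gap is at most $\Delta$. Conditions (A2), (A5), (C1) and $M\le s$ hold everywhere.

While $w\ge b$, we have $G=\varepsilon$, every component gradient has norm $s$, and each step lowers $w$ by $\beta\varepsilon$. Since $b\le\Delta/(2\varepsilon)$, this remains true for all $k\le\Delta/(2\beta\varepsilon^2)$. That number is at least $AL_0\Delta/(2C_3\varepsilon^2)$.

**Long steps in cases 1 and 2: a helix.** Suppose that $\beta>C_3/(AL_0)$. By the intermediate value theorem, there is $\varphi\in(0,\pi/2)$ with
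$$1+\frac{\sin^2\varphi+\varphi^2}{(1-\cos\varphi)^2}=\frac{s^2}{\varepsilon^2}.\tag{19}$$
This $\varphi$ is within absolute constant factors of $1/\kappa$. Put $R=\beta\varepsilon/(1-\cos\varphi)$, which is of order $\beta\varepsilon\kappa^2$. Since $A\le\kappa^2$, we have $R\ge2b$ for large $C_3$.

Use cylindrical coordinates $(r,\vartheta,z)$. Let $\chi$ be a fixed smooth function equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Define
$$f=F(r-R+b),\qquad\psi=\frac R\beta\Big[(\varphi+\sin\varphi)\,z+R\sin\varphi\;\chi(r/R)\sin(\vartheta-z/R)\Big].$$
Let half of the components equal $f+\psi$ and the other half equal $f-\psi$.

Where $\nabla f\ne0$, we have $r>R-b\ge R/2\ge b$. There $\nabla f$ is radial and $\partial_r\psi=0$, so (C1) holds everywhere. Also $\|\nabla^2f\|\le2\varepsilon/b\le L_0/2$.

The function $\chi(r)\sin(\vartheta-z)$ has bounded first and second derivatives on $\mathbb R^3$. By scaling and (19),
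$$\|\nabla\psi\|\le CR\varphi/\beta\le Cs,\qquad\|\nabla^2\psi\|\le C\varphi/\beta .$$
The first bound gives $M\le\kappa\varepsilon$ for large $C_2$. In case 2 the second bound is at most $L_0/2$ for large $C_3$, which gives (A5).

Consider the points $P_j$ with coordinates $(R,j\varphi,jR\varphi)$, $j\in\mathbb Z$. In the local orthonormal frame at $P_j$,
$$\beta\nabla f=R(1-\cos\varphi)\,e_r,\qquad\beta\nabla\psi=R\sin\varphi\,e_\vartheta+R\varphi\,e_z .$$
By (19), every component gradient at $P_j$ has norm $s$. A step on $f\pm\psi$ therefore takes $P_j$ exactly to $P_{j\mp1}$. Start at $P_0$, where the gap is $F(b)\le\varepsilon b\le\Delta$. Then $G(x_k)=\varepsilon$ for all $k$, whatever the indices.

**Long steps in case 3: a polygon.** Suppose that $\beta>C_3/(m\kappa L_0)$. Put
$$R=\frac{\beta s}{2\sin(\pi/m)},\qquad u_i=\frac{p_i-p_{i+1}}{2\sin(\pi/m)},\qquad a_i(z)=1-\frac{2\langle p_i,z/R\rangle}{1+\|z/R\|^2}.$$
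For large $C_3$ we have $R\ge\beta sm/(2\pi)\ge b$. The $u_i$ are unit vectors with sum zero. The $a_i$ take values in $[0,2]$ and have average $1$. Define
$$f_i(w,z)=\varepsilon b\tanh(w/b)\,a_i(z)+s\langle u_i,z\rangle .$$
Then $f=\varepsilon b\tanh(w/b)$ and $\langle\nabla f_i,\nabla f\rangle=a_iG^2\ge0$, so (C1) holds everywhere.

Since $\|\nabla a_i\|\le C/R$, $\|\nabla^2a_i\|\le C/R^2$ and $R\ge b$, we obtain
$$\|\nabla^2f_i\|\le C\varepsilon/b\le L_0,\qquad M\le s+C\varepsilon\le\kappa\varepsilon$$
for large $C_1$ and $C_2$. This gives (A2) and (A5).

Because $a_i(Rp_i)=0$, we have $\nabla f_i(0,Rp_i)=(0,su_i)$. A step on $f_i$ therefore takes $(0,Rp_i)$ to $(0,Rp_{i+1})$. Start at $(0,Rp_1)$, where the gap is $\varepsilon b\le\Delta$. Then IGC goes around this polygon forever, with $G=\varepsilon$.

**Conditions (A3) and (A4).** In all three constructions, the component gradients at the iterates in question have norms in $[s,s+2\varepsilon]$. This gives (A4) with $c_2=1/2$. The cosines are nonnegative, and
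$$\varepsilon=G\le M\cdot\frac1m\sum_i\cos\theta_i\le\kappa\varepsilon\cdot\frac1m\sum_i\cos\theta_i .$$
This gives (A3) with $c_1=1/\kappa$. ∎
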